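# COUNTING OPERATING SENSORS OVER A NOISY LINK: THE NUMBER OF PACKETS WITH AND WITHOUT FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The paper [1] studies an access point that counts $N$ operating sensors from about $\sqrt N$ randomly collected packets, each of which delivers an identity without error. This paper lets the packets cross a noisy channel and optimizes over all codes and estimators. We assume that at least half of $M$ deployed sensors operate, that they share a random seed with the access point, and that they keep no record of their own transmissions.

For every channel with a finite input alphabet, we determine the number of packets needed for a given confidence interval within a factor $O(\log^2M)$, in the range of at most $M/4$ packets. We do the same with feedback, provided the channel can convey one bit. On a discrete memoryless channel, the square-root law holds in exponent exactly up to capacity. Above capacity, on every such channel with nonzero dispersion, feedback saves a power of $M$. For binary-input symmetric channels we obtain both exponents in closed form.

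## 1. INTRODUCTION

This paper concerns the number of packets that a mobile access point must collect to learn how many sensors still operate. Each collected packet comes from an operating sensor chosen uniformly at random.

In [1], Budianu and Tong analyzed a Good-Turing estimator for this model. With $n=\beta N$ packets and small $\beta$, its large deviations exponent for a relative error $\varepsilon$ is of order $\varepsilon^2\beta^2N$. This points to a transition at $n\approx\sqrt N$. The estimator was studied further in [2] and [3]. In these works a packet reveals its sender exactly, which a short packet on a weak link cannot do. For noisy identities without coding, the simulations in [6] suggest that counting can succeed even when records are linked poorly.

The closest earlier work is on testing uniformity under information constraints. Acharya, Canonne and Tyagi [4] gave a lower bound for protocols without feedback in terms of a Frobenius norm. They matched it for noiseless $b$-bit messages, where order $M/2^{b/2}$ samples are needed if $2^b\le M$. Acharya, Canonne, Liu, Sun and Tyagi [5] gave a lower bound with feedback in terms of an operator norm and a nuclear norm. It shows that feedback does not help with noiseless messages. They also constructed special "leaky query" channels on which feedback does help. To our knowledge, the optimum was not known for general channels, or even for the binary symmetric channel.

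Here we show that the optimal error exponent is $\varepsilon^2(n/M)^2\Gamma$ up to logarithmic factors, under the assumptions listed in the abstract. The quantity $\Gamma$ is given by tail probabilities of the channel's likelihood ratio, with one formula without feedback and another with it (Theorem 1). A single broadcast achieves the feedback formula. The converse with feedback exceeds the bound of [5] by a power of $M$ on some channels.

Suppose next that a packet consists of $d$ uses of a memoryless channel of capacity $C$, and that $M\approx e^{dR}$ with $R>C$. The obvious design hashes the identities to $e^{dC}$ labels and sends them reliably. It needs about $Me^{-dC/2}$ packets. For every discrete channel with nonzero dispersion, we show that one saves a power of $M$ by coding above capacity and discarding almost every packet. Feedback saves a further power (Theorem 2).

For binary-input symmetric channels we find the exact exponents (Theorem 3). At high rates, the mutual information $C$ in $Me^{-dC/2}$ is replaced by the corresponding Rényi divergence of order $3/2$ without feedback, and of order $2$ with feedback.

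Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $c$ denotes a positive absolute constant.

## 2. THE THRESHOLD DECODER

A packet passes through a known channel $V$ with a finite input alphabet and an arbitrary output alphabet. Write $V_x$ for the output law on input $x$, and also for its density with respect to a common measure. For an input law $P$, let

$$PV\triangleq\sum_xP(x)V_x,\qquad \ell_P(x,y)\triangleq\frac{V_x(y)}{PV(y)}\in[0,\infty].$$

For $\tau\ge1$, define

$$q(\tau)\triangleq\sup_P\sum_xP(x)\,V_x\{\ell_P(x,\cdot)\ge\tau\},\qquad a(\tau)\triangleq\sup_P\max_x\,V_x\{\ell_P(x,\cdot)\ge\tau\}.$$

Both functions are nonincreasing, $q\le a$, and $q(1)=a(1)=1$. Roughly, $q(\tau)$ is the chance of recognizably delivering one of $\tau$ messages. Likewise, $a(\tau)$ is the chance of recognizably delivering a flag that is raised a fraction $1/\tau$ of the time.

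We use Shannon's threshold decoder [7]. Fix $\tau\ge8$ and a law $P$ that attains a value $q_*\ge q(\tau)/2$ in the definition of $q(\tau)$. Let $m=\lfloor\tau/4\rfloor$, and draw words $X(1),\dots,X(m)$ independently from $P$. The label $i\in[m]$ is sent as $X(i)$. The receiver records $i$ if it is the only label with $\ell_P(X(i),Y)\ge\tau$. If there is no such label, it discards the packet.

Given $Y$, an unsent word passes the threshold with probability at most $1/\tau$, by Markov's inequality. Hence the correct label is recorded with probability between $3q_*/4$ and $q_*$. Unconditionally, an unsent word passes with probability at most $q_*/\tau$, by a change of measure. By symmetry, the label $i'$ is therefore recorded as $i$ with probability

$$\gamma_0+\gamma\,1\{i=i'\},\qquad\text{where}\quad q_*/2\le\gamma\le q_*,\quad m\gamma_0\le\gamma/2.\tag{1}$$

## 3. ESTIMATION OF THE NUMBER OF OPERATING SENSORS

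The deployed sensors have identities in $[M]$. An unknown subset $\mathcal N$ of size $N\ge M/2$ operates. The senders $U_1,\dots,U_n$ are independent and uniform on $\mathcal N$. The channel acts independently in each slot and produces $Y_1,\dots,Y_n$. All parties share an independent random seed $\omega$, which may include any private randomness.

In a *one-way* protocol the input in slot $t$ is $f_t(U_t,\omega)$. In a *two-way* protocol it is $f_t(U_t,\omega,Y^{t-1})$, so feedback is noiseless and unlimited. The functions $f_t$ are arbitrary. As in [1], a packet does not depend on whether its sender has transmitted before. This assumption matters, since a sensor with such a memory could announce a repetition with one bit.

A protocol with estimate $\hat N(\omega,Y^n)$ is *$(\varepsilon,\delta)$-reliable* if

$$\mathbb P\{|\hat N/N-1|>\varepsilon\}\le\delta\quad\text{for every }\mathcal N\text{ with }N\ge M/2 .$$

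Let $\beta\triangleq n/M$ and

$$\Gamma_1\triangleq\sup_{1\le\tau\le M}\tau q(\tau)^2,\qquad 
\Gamma_2\triangleq\sup_{1\le\tau,\sigma\le M}q(\tau)\,a(\sigma)\min\{\tau,\ \sigma(1+nq(\tau))\}.$$

Then $1\le\Gamma_1\le\Gamma_2\le\sup_{\tau\le M}\tau q(\tau)\le M$.

Our two estimators begin in the same way. Fix $8\le\tau\le M$. The seed gives each sensor a permanent label, independent and uniform in $[m]$, as in the hashing protocols of [4]. During $n'=\lfloor n/2\rfloor$ slots the labels are sent as in Section 2, with a fresh codebook in every slot.

Let $N_i$ be the number of operating sensors with label $i$, and let $Z_i$ be the number of times $i$ is recorded. Put

$$\lambda=\frac Nm\ge2,\qquad w=\frac{\gamma n'}N\le1,\qquad \mu=n'\Big(\gamma_0+\frac\gamma m\Big)\in[w\lambda,2w\lambda].$$

By (1), the mean of $Z_i$ given the labels is $\mu+w(N_i-\lambda)$. The access point knows $\mu$. It forms an estimate $\hat w$ and outputs $\hat N=\gamma n'/\hat w$, or $M$ if $\hat w\le0$. For $\varepsilon\le1$, it suffices to have $|\hat w/w-1|\le\varepsilon/2$.

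**One-way estimator.** Form $S_i=(Z_i-\mu)^2-Z_i$, a statistic familiar from [8]. Take $G=\lceil8\log(8M/\delta)\rceil$ disjoint groups of $\lfloor m/G\rfloor$ labels each. Let $\hat w$ be $m/(\gamma n')$ times the median of the group averages of $S_i$.

**Two-way estimator.** The access point broadcasts the recorded labels once, and then measures how common they are in the network. This plan of first listening and then querying is the one used in [5] for leaky query channels. Let

$$B=16\sqrt{1+\mu}\,\log M,\qquad z_0=\max\{0,\mu-B/2\},$$

and let $\phi_i$ be $(Z_i-z_0)/B$ clipped to $[0,1]$. Fix $\sigma\ge2$. Choose $x^*$ and $P^*$ such that the set $\mathcal F=\{\ell_{P^*}(x^*,\cdot)\ge\sigma\}$ satisfies $a_*\triangleq V_{x^*}(\mathcal F)\ge a(\sigma)/2$. Then $a_0\triangleq P^*V(\mathcal F)\le a_*/\sigma$.

In each of $n'$ further slots, a sender with label $i$ sends $x^*$ with probability $\phi_i$, and otherwise sends a fresh word drawn from $P^*$. Given the labels and the first stage, the outputs fall in $\mathcal F$ independently, with probability

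$$p=a_0+(a_*-a_0)F,\qquad F=\frac1N\sum_i\phi_iN_i .$$

If $\hat p$ is the observed frequency, the estimate is

$$\hat w=B\Big(\frac{\hat p-a_0}{a_*-a_0}-\frac1m\sum_i\phi_i\Big).\tag{2}$$

## 4. PERFORMANCE ANALYSIS

In Sections 4.1 and 4.2 we assume

$$1/M\le\varepsilon\le1/10,\qquad 0<\delta\le1/8,\qquad n\le M/4.\tag{3}$$

### 4.1. A Lower Bound on the Number of Packets

We split likelihood ratios into the layers $I_1=[0,2)$ and $I_\tau=[\tau,2\tau)$ for $\tau=2,4,8,\dots$ with $\tau\le M$. These $O(\log M)$ layers cover $[0,M]$.

**Lemma 1** *Let $x_1,\dots,x_{M'}$ be inputs, where $M'\le M$. Put $Q=\frac1{M'}\sum_uV_{x_u}$, $\ell_u=dV_{x_u}/dQ$ and $H_{uv}=\int\ell_u\ell_v\,dQ$. Then*

$$\frac1{M'^2}\sum_{u,v}H_{uv}^2\lesssim\Gamma_1\log^3M .$$

*Proof:* We have $H_{uv}\le\sum_\tau(H^\tau_{uv}+H^\tau_{vu})$, where

$$H^\tau_{uv}=\int\ell_u\ell_v\,1\{\ell_v\le\ell_u,\ \ell_u\in I_\tau\}\,dQ .$$

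Fix $\tau$ and let $r_u=V_{x_u}\{\ell_u\in I_\tau\}$. Then $H^\tau_{uv}\le2\tau r_u$. Since $\sum_v\ell_v=M'$, we also have $\sum_vH^\tau_{uv}\le M'r_u$. Therefore

$$\frac1{M'^2}\sum_{u,v}(H^\tau_{uv})^2\le\frac{2\tau}{M'}\sum_ur_u^2 .\tag{4}$$

Order the inputs so that $r_1\ge r_2\ge\cdots$. We claim that $(i\tau/M')\,r_i^2\le\Gamma_1$. This is clear if $i\tau\le M'$. Otherwise $\tau\ge2$, and we let $P$ be the empirical law of the first $i$ inputs. Then $PV\le(M'/i)Q$, so $\ell_P(x_u,\cdot)\ge(i/M')\ell_u$. Hence $q(i\tau/M')\ge r_i$, which gives the claim.

The right side of (4) is thus at most $2\Gamma_1\sum_{i\le M'}1/i$. The triangle inequality for the Frobenius norm completes the proof. □

**Proposition 1** *Assume (3) and let $j\in\{1,2\}$. If an $(\varepsilon,\delta)$-reliable $j$-way protocol with $n$ packets exists, then*

$$\log(1/\delta)\lesssim\varepsilon^2\beta^2\,\Gamma_j\log^4M .$$

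*Proof:* **Step 1: a testing problem.** Let $k=\lceil3\varepsilon M\rceil\le4\varepsilon M$ and $N=M-k\ge M/2$. Under $\mathbb P_0$ all sensors operate. Under $\mathbb P_1$ a uniformly random set of $N$ sensors operates.

Since $(1+\varepsilon)N<(1-\varepsilon)M$, the protocol distinguishes these cases with both error probabilities at most $\delta$. Let $D$ be the Kullback-Leibler divergence of the law of $(\omega,Y^n)$ under $\mathbb P_1$ from its law under $\mathbb P_0$. By the Bretagnolle-Huber inequality [9], the two error probabilities sum to at least $e^{-D}/2$. Hence

$$D\ge\log\frac1{4\delta}\ge\frac13\log\frac1\delta .$$

It suffices to bound the divergence for each fixed $\omega$.

Given the past, the protocol assigns an input $x_{t,u}$ to each $u\in[M]$ in slot $t$. Put $Q_t=\frac1M\sum_uV_{x_{t,u}}$ and $\ell_{t,u}=dV_{x_{t,u}}/dQ_t$. Define a seminorm on $\mathbb R^M$, determined by $Y^{t-1}$, through

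$$\|z\|_t^2=\int\Big(\frac1M\sum_uz_u\ell_{t,u}\Big)^2dQ_t .$$

Let $\hat p_t(u)=\mathbb P_1\{U_{t+1}=u\mid Y^t\}$. The chain rule, and the bound of divergence by $\chi^2$-divergence, give

$$D\le\sum_{t<n}\mathbb E_1\|M\hat p_t-1\|_{t+1}^2 .\tag{5}$$

**Step 2: reduction to one missing sensor.** Generate $\mathcal N$ by choosing a uniform set $A$ of size $N+1$ and deleting a uniform element $U^*$ of it. Let $\mathbb P'$ be the law of $(A,Y^n)$ when all of $A$ operates. For $u\in A$, put

$$Q'_s=\frac1{N+1}\sum_{v\in A}V_{x_{s,v}},\qquad\ell'_{s,u}=\frac{dV_{x_{s,u}}}{dQ'_s}(Y_s),\qquad L_{t,u}=\prod_{s\le t}\Big(1+\frac{1-\ell'_{s,u}}N\Big).$$

Thus $L_{t,u}$ is the likelihood ratio of $Y^t$ for the operating set $A\setminus\{u\}$ against $A$. Let $\bar L_t$ be its average over $u\in A$.

Since $n\le N/2$, we have $0\le L_{t,u}\le2$. Each factor is at least $1-\ell'_{s,u}/(N+1)\in[0,1]$, and $\sum_{u\in A}\ell'_{s,u}=N+1$. It follows that

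$$\bar L_t\ge1-\frac t{N+1}\ge\frac12 .$$

Let $\pi_u=\mathbb P_1\{U^*=u\mid Y^t\}$. Given $\mathcal N$ and $Y^t$, the element $U^*$ is uniform on the $k$ failed sensors. So, given $Y^t$, the events $u\notin\mathcal N$ and $u\notin A$ have probabilities $k\pi_u$ and $(k-1)\pi_u$. Define $\zeta_u=L_{t,u}/\bar L_t-1$ on $A$, and $\zeta_u=0$ off $A$. By Bayes' rule,

$$\mathbb E_1[\zeta_u\mid Y^t]=(N+1)\pi_u-\big(1-(k-1)\pi_u\big)=M\pi_u-1 .$$

Since $\hat p_t(u)=(1-k\pi_u)/N$, this gives

$$M\hat p_t-1=-\frac kN\,\mathbb E_1[\zeta\mid Y^t].$$

Define $z_{t,u}=L_{t,u}-1$ on $A$, and $z_{t,u}=0$ off $A$. Then $\zeta=(z_t-(\bar L_t-1)1_A)/\bar L_t$. We have $\|1_A\|_{t+1}\le1$ and

$$|\bar L_t-1|\le2\Big|\frac1M\sum_uz_{t,u}\Big|\le2\|z_t\|_{t+1}.$$

Hence $\|\zeta\|_{t+1}\le6\|z_t\|_{t+1}$. The law of $(A,Y^t)$ under $\mathbb P_1$ has density $\bar L_t\le2$ with respect to its law under $\mathbb P'$. Jensen's inequality and (5) now yield

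$$D\lesssim\varepsilon^2\sum_{t<n}\mathbb E'\|z_t\|_{t+1}^2 .\tag{6}$$

Write $\mathbb E'_s$ for expectation under $\mathbb P'$ given $(A,Y^s)$. Let $\xi_{s,u}=L_{s-1,u}\ell'_{s,u}$ on $A$, and $\xi_{s,u}=0$ off $A$. Since $\mathbb E'_{s-1}\ell'_{s,u}=1$, the vector $z_t$ is the martingale

$$z_t=-\frac1N\sum_{s\le t}\big(\xi_s-\mathbb E'_{s-1}\xi_s\big).\tag{7}$$

**Step 3: one-way protocols.** Here the seminorm is not random, so the increments in (7) are orthogonal with respect to it. Thus

$$\mathbb E'\|z_t\|_{t+1}^2\le N^{-2}\sum_{s\le t}\mathbb E'\|\xi_s\|_{t+1}^2 .$$

Let $H$ be the matrix of Lemma 1 for all the inputs of slot $t+1$. Let $H'$ be the matrix for the inputs of $A$ in slot $s$. Their entries are nonnegative. By Cauchy-Schwarz and Lemma 1,

$$\mathbb E'\big[\|\xi_s\|_{t+1}^2\mid A\big]\le\frac4{M^2}\sum_{u,v\in A}H_{uv}H'_{uv}\lesssim\Gamma_1\log^3M .$$

Substitution in (6) proves the case $j=1$.

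**Step 4: two-way protocols.** Now the seminorm may be chosen after the past is seen, so we need a bound that holds for all encoders at once. Put $|z|_1=\frac1M\sum_u|z_u|$ and $|z|_2^2=\frac1M\sum_uz_u^2$. For every encoder and every $z$,

$$\|z\|_t\le\sum_\sigma\Big(a(\sigma)\min\big\{|z|_2^2,\ 2\sigma|z|_1^2\big\}\Big)^{1/2},\tag{8}$$

where $\sigma$ runs over the layers.

To prove (8), let $\ell_u^\sigma=\ell_{t,u}1\{\ell_{t,u}\in I_\sigma\}$ and $h=\frac1M\sum_uz_u\ell_u^\sigma$. We have $\int\ell_u^\sigma\,dQ_t\le a(\sigma)$. Since $\frac1M\sum_u\ell^\sigma_u\le1$, Cauchy-Schwarz gives $h^2\le\frac1M\sum_uz_u^2\ell_u^\sigma$, and hence $\int h^2dQ_t\le a(\sigma)|z|_2^2$. Minkowski's inequality gives $\int h^2dQ_t\le2\sigma a(\sigma)|z|_1^2$. Summing over the layers proves (8).

Next write $z_t=\sum_\tau z^\tau$, where $z^\tau$ is (7) with $\xi_{s,u}$ replaced by $\xi^\tau_{s,u}=\xi_{s,u}1\{\ell'_{s,u}\in I_\tau\}$. The variables $\alpha_s=|\xi_s^\tau|_1$ lie in $[0,2]$. By the definition of $q$, they satisfy $\mathbb E'_{s-1}\alpha_s\le2q(\tau)$. Also $|\xi^\tau_s|_2^2\le4\tau\alpha_s$. Orthogonality of the increments gives

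$$\mathbb E'|z^\tau|_2^2\le8N^{-2}\,n\tau q(\tau).$$

Moreover, $N|z^\tau|_1\le\sum_s\alpha_s+2nq(\tau)$, and $\mathbb E'(\sum_s\alpha_s)^2\le4nq(\tau)+4n^2q(\tau)^2$. Hence

$$\mathbb E'|z^\tau|_1^2\lesssim N^{-2}\,nq(\tau)\big(1+nq(\tau)\big).$$

Apply (8) to each $z^\tau$, and then Cauchy-Schwarz to the $O(\log^2M)$ pairs $(\tau,\sigma)$. The result is

$$\mathbb E'\|z_t\|_{t+1}^2\lesssim nN^{-2}\,\Gamma_2\log^4M .$$

Substitution in (6) proves the case $j=2$. □

### 4.2. Confidence Intervals for the Two Estimators

We use Bernstein's inequality in the following form [10, Theorem 2.10]. If independent variables satisfy $\sum_i\mathbb E|X_i|^r\le\frac12r!\,vb^{r-2}$ for all integers $r\ge2$, then

$$\mathbb P\Big\{\Big|\sum_i(X_i-\mathbb EX_i)\Big|\ge x\Big\}\le2\exp\Big(-\frac{x^2}{2(v+bx)}\Big).$$

**Proposition 2** *Assume (3) and let $j\in\{1,2\}$. If $j=2$, assume also that $a(2)\ge1/2$. There is an absolute constant $K_0$ such that, if*

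$$\varepsilon^2\beta^2\Gamma_j\ge K_0\log^2M\,\log(M/\delta),\tag{9}$$

*then the $j$-way estimator of Section 3 is $(\varepsilon,\delta)$-reliable for suitable $\tau$ and $\sigma$.*

*Proof:* Choose $\tau$, or $(\tau,\sigma)$, attaining at least half of the supremum $\Gamma_j$. By (9), $\tau\ge8$ and $n\ge2$. Then

$$m\asymp\tau,\qquad w\asymp\beta q(\tau),\qquad\mu\asymp nq(\tau)/\tau .$$

Consider the Poisson model in which the pairs $(N_i,Z_i)$ are independent, $N_i$ is Poisson with mean $\lambda$, and $Z_i$ given $N_i$ is Poisson with mean $\mu+w\Delta_i$. Here $\Delta_i=N_i-\lambda$. Add an independent Poisson number of discarded packets, with mean $n'-m\mu$.

Conditioning on $N$ sensors and $n'$ packets in total recovers the true law. This event has probability at least $1/(e^2\sqrt{Nn'})\ge1/(8M)$. So any event concerning the pairs has true probability at most $8M$ times its probability in the Poisson model.

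**One-way.** If $Z$ is Poisson with mean $\nu$, then $(Z-\mu)^2-Z$ has mean $(\nu-\mu)^2$ and variance $2\nu^2+4\nu(\nu-\mu)^2$. In the Poisson model, therefore, $\mathbb ES_i=w^2\lambda=w\gamma n'/m$ and

$$\operatorname{Var}S_i=2(\mu^2+w^2\lambda)+4(\mu w^2\lambda+w^3\lambda)+w^4(2\lambda^2+\lambda)\lesssim w^2\lambda^2 .$$

We have $mw^2\asymp\beta^2\Gamma_1$, so (9) gives $m\ge G$. By the inequalities of Chebyshev and Hoeffding,

$$|\hat w/w-1|\lesssim\sqrt{G/(mw^2)}$$

except with probability $e^{-G/8}\le\delta/(8M)$. By (9), this error is at most $\varepsilon/2$.

**Two-way.** If $\sigma<2$, replace it by $2$. This costs at most a factor $2$, because $a(2)\ge1/2$. Condition (9) gives $nq(\tau)\ge\beta^2\tau q(\tau)\ge1$. Consequently

$$mw\gtrsim\beta^2\Gamma_2,\qquad na_*w^2\min\{\sigma,1/\mu\}\gtrsim\beta^2\Gamma_2 .\tag{10}$$

Let $\psi_i=z_0+B\phi_i-\mu$. Then $|\psi_i|\le\min\{B,|Z_i-\mu|\}$, and $\psi_i=Z_i-\mu$ whenever $|Z_i-\mu|\le B/2$. Put $\Xi=\sum_i\psi_i\Delta_i$. In the true model $\sum_i\Delta_i=0$, so

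$$B\Big(F-\frac1m\sum_i\phi_i\Big)=\frac\Xi N .\tag{11}$$

We first show, in the Poisson model, that $\Xi$ is close to $wN$. For $|\theta|\le1$,

$$\log\mathbb Ee^{\theta Z_i}=n'\gamma_0(e^\theta-1)+\lambda\big(e^{w(e^\theta-1)}-1\big)=\mu\theta+O(\mu\theta^2).$$

Hence $\mathbb E\exp(|Z_i-\mu|/\sqrt{1+\mu})\lesssim1$. Similarly, $\mathbb E\exp(|\Delta_i|/\sqrt\lambda)\lesssim1$.

The first of these bounds gives $\mathbb E(Z_i-\mu-\psi_i)^2\lesssim(1+\mu)M^{-4}$. Since $\mathbb E[(Z_i-\mu)\Delta_i]=w\lambda$ and $1+\mu\le3\lambda$, Cauchy-Schwarz yields

$$|\mathbb E[\psi_i\Delta_i]-w\lambda|\lesssim\lambda M^{-2}.$$

By (9) and (10), $\varepsilon w\gtrsim K_0/M$. So this bias is at most $\varepsilon w\lambda/8$.

We also have $\mathbb E[\psi_i^2\mid N_i]\le\mu+w|\Delta_i|+w^2\Delta_i^2$ and $\mathbb E|\Delta_i|^r\lesssim r!\,\lambda^{r/2}$. Thus, for $r\ge2$,

$$\mathbb E|\psi_i\Delta_i|^r\lesssim(r+2)!\,B^{r-2}w\lambda^{1+r/2}\lesssim r!\,w\lambda^2\,(2B\sqrt\lambda)^{r-2}.$$

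Here $B\sqrt\lambda\lesssim\lambda\log M$. Apply Bernstein's inequality with $x=\varepsilon mw\lambda/8$, and return to the true model. We obtain

$$\mathbb P\{|\Xi/N-w|>\varepsilon w/4\}\le16M\exp(-c\,\varepsilon^2mw/\log M).\tag{12}$$

The sum $\sum_iZ_i$ is binomial with mean $m\mu\ge mw$, so

$$\mathbb P\Big\{\sum_iZ_i>2m\mu\Big\}\le e^{-mw/3}.\tag{13}$$

Suppose that neither event occurs. Since $\phi_i\le Z_i/B$, identity (11) gives $F\le\min\{1,3\mu\}$. Put $x=(a_*-a_0)\varepsilon w/(4B)$. Then

$$B^2(p+x)\lesssim a_*(1+\mu)\big(1/\sigma+\min\{1,\mu\}\big)\log^2M\lesssim a_*(1/\sigma+\mu)\log^2M .$$

Conditionally on the labels and the first stage, Bernstein's inequality now gives

$$\mathbb P\{|\hat p-p|>x\}\le2\exp\Big(-c\,\varepsilon^2na_*w^2\min\{\sigma,1/\mu\}/\log^2M\Big).\tag{14}$$

By (9) and (10), the probabilities (12), (13) and (14) sum to at most $\delta$. Outside these events, (2) and (11) give $|\hat w-w|\le\varepsilon w/2$. □

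Under (3) we have $\log(M/\delta)\le\log M\,\log(1/\delta)$. The two propositions therefore give the main result.

**Theorem 1** *There is an absolute constant $K$ with the following property. Let $V$ be any channel with a finite input alphabet, assume (3), and let $j\in\{1,2\}$.*

*(a) If $\varepsilon^2\beta^2\Gamma_j<\log(1/\delta)/(K\log^4M)$, no $j$-way protocol with $n$ packets is $(\varepsilon,\delta)$-reliable.*

*(b) If $\varepsilon^2\beta^2\Gamma_j\ge K\log^4M\,\log(1/\delta)$, and if $a(2)\ge1/2$ in the case $j=2$, such a protocol exists. For $j=2$ it uses one broadcast.* □

The condition $a(2)\ge1/2$ is what we mean by the channel conveying one bit. Since $\beta^2\Gamma_j$ grows at least as fast as $n^2$, the least number of packets is within a factor $O(\log^2M)$ of the solution of $\varepsilon^2\beta^2\Gamma_j=\log(1/\delta)$. This holds as long as the number required by (b) is at most $M/4$.

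### 4.3. Discrete Memoryless Channels

From now on $V$ consists of $d$ independent uses of a channel $W$ of capacity $C$, and $M=\lfloor e^{dR}\rfloor$ with $R>0$. We fix $\varepsilon\le1/10$ and $\delta\le1/8$, and let $d\to\infty$. Let $n_1$ and $n_2$ be the least numbers of packets of reliable one-way and two-way protocols.

Theorem 1(a) gives

$$n_1\ge M\,\Gamma_1^{-1/2}e^{-o(d)},\qquad n_2\ge M\Big(\sup_{\tau\le M}\tau q(\tau)\Big)^{-1/2}e^{-o(d)} ,\tag{15}$$

and these bounds are trivial when $n_j>M/4$. We say that $W$ has *nonzero dispersion* if, for some capacity-achieving input law, the information density is not almost surely constant.

**Theorem 2** *Let $W$ have finite alphabets.*

*(a) If $R\le C$, then $n_1$ and $n_2$ both equal $M^{1/2+o(1)}$.*

*(b) If $R>C$, there is $\eta>0$ such that $n_1\ge n_2\ge M^{1/2+\eta}$ for all large $d$.*

*(c) If $R>C$ and $W$ has nonzero dispersion, there is $\eta>0$ such that, for all large $d$,*

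$$n_1\le M^{-\eta}\cdot Me^{-dC/2}\qquad\text{and}\qquad n_2\le M^{-\eta}\,n_1 .$$

*Proof:* Write $q_d$ for the function $q$ at length $d$. Product input laws show that

$$q_{d+d'}(\tau\tau')\ge q_d(\tau)\,q_{d'}(\tau').\tag{16}$$

(a) For $0<r<C$, the law of large numbers gives $q_d(e^{dr})\to1$. Hence $\Gamma_1=M^{1-o(1)}$. Now use Theorem 1(b) and (15).

(b) We use the standard strong converse argument. The capacity-achieving output law $Q^*$ satisfies $D(W_x\|Q^*)\le C$ for every $x$ [11]. Let $r>C$. The event $\ell_P(X,Y)\ge e^{dr}$ implies

$$\frac{V_X(Y)}{Q^{*\otimes d}(Y)}\ge e^{d(r+C)/2}\qquad\text{or}\qquad\frac{Q^{*\otimes d}(Y)}{PV(Y)}\ge e^{d(r-C)/2}.$$

By Hoeffding's and Markov's inequalities, $q_d(e^{dr})\le2e^{-dE(r)}$ for some $E(r)>0$ and all $d$. Applying this at multiples of $d$ and using (16) removes the factor $2$. With $r=(C+R)/2$ we get

$$\sup_{\tau\le M}\tau q_d(\tau)\le\max\{e^{dr},Me^{-dE(r)}\},$$

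and (15) proves (b).

(c) Let

$$g^*=\sup_{d\ge1}\ \sup_{0\le r\le R}\Big(r+\frac2d\log q_d(e^{dr})\Big).$$

Then $\Gamma_1\le e^{dg^*}$, so $n_1\ge e^{d(R-g^*/2)-o(d)}$.

Use independent inputs drawn from a capacity-achieving law with nonconstant information density. Its Cramér rate function is $O((r-C)^2)$ near $C$. By Cramér's theorem [12], $\Gamma_1\ge e^{d(C+\eta')}$ for some $\eta'>0$ and all large $d$. This proves the first inequality, and shows that $g^*>C$.

Put $r_0=(g^*+C)/2$ and $E_0=E(r_0)$. Choose $d_0$ and $r\le R$ such that $E_1=-\frac1{d_0}\log q_{d_0}(e^{d_0r})$ satisfies

$$r-2E_1\ge\max\{r_0,\ g^*-E_0/8\}.$$

Then $r\ge r_0$ and $E_0\le E_1<r/2$. By (16) and $a\ge q$, there are $\tau=e^{dr-O(1)}\le M$ and $\sigma=e^{3dr/4-O(1)}$ with

$$q_d(\tau)\ge e^{-dE_1},\qquad a(\sigma)\ge e^{-3dE_1/4}.$$

Let $\rho=R-r/2+7E_1/8$, which is less than $R$. For $n\ge e^{d\rho}$,

$$\frac{\sigma nq_d(\tau)}\tau\ge e^{d(R-3r/4-E_1/8)-O(1)}\to\infty .$$

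For such $n$ we therefore have $\Gamma_2\ge e^{d(r-7E_1/4)-O(1)}$. Also $a(2)\ge q_d(2)\to1$, because nonzero dispersion forces $C>0$. Theorem 1(b) gives $n_2\le e^{d\rho+o(d)}$. Finally,

$$\rho=R-\frac{r-2E_1}2-\frac{E_1}8\le R-\frac{g^*}2-\frac{E_0}{16},$$

which proves the second inequality. □

### 4.4. Exact Exponents for Binary Symmetric Links

Every binary-input output-symmetric channel is equivalent to one of the following form [13]. The input is $X=\pm1$. The receiver sees a reliability $\Theta\in[0,1]$, independent of $X$, and a sign that equals $X$ with probability $(1+\Theta)/2$. This class includes the binary symmetric channel, the erasure channel, and antipodal signaling in Gaussian noise. Define

$$\Lambda(s)\triangleq\log\mathbb E\Big[\frac{(1+\Theta)^{1+s}+(1-\Theta)^{1+s}}2\Big].$$

This is the cumulant generating function of the information density under uniform input. Thus $\Lambda'(0)=C$, and $\Lambda(s)=sD_{1+s}$, where $D_\alpha$ is the Rényi divergence of order $\alpha$ between $P_{XY}$ and $P_X\otimes P_Y$.

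The supremum defining $q$ runs over all codes. A code might concentrate its words so as to make $PV$ small on the outputs that matter. The next proposition shows that this gains at most a factor $1+d$ in the moments we need.

**Proposition 3** *For every law $P$ on $\{\pm1\}^d$ and every $s\in[0,1]$,*

$$\mathbb E\,\ell_P(X,Y)^s\le(1+d)\,e^{d\Lambda(s)},$$

*where $X$ has law $P$ and $Y$ is the channel output.*

*Proof:* Condition on $\Theta_1,\dots,\Theta_d$. For $z=\pm1$, write $(1+\Theta_iz)^{1+s}=c_i(1+\Theta_i'z)$. Then $\Theta_i\le\Theta'_i\le1$. The $c_i$ are independent, each with mean $e^{\Lambda(s)}$. On $\{\pm1\}^d$ define

$$g(y)=\sum_xP(x)\prod_i(1+\Theta'_ix_iy_i),\qquad T(y,y')=2^{-d}\prod_i\Big(1+\frac{\Theta_i}{\Theta_i'}y_iy_i'\Big),$$

with the convention $0/0=0$. The matrix $T$ is symmetric, stochastic and positive semidefinite. Also, $Tg$ is the density of the received signs with respect to the uniform law.

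Let $\langle\cdot\rangle$ denote the uniform average over $y$. Since $\langle g\rangle=1$, Hölder's inequality gives

$$\mathbb E[\ell_P^s\mid\Theta_1,\dots,\Theta_d]=\Big(\prod_ic_i\Big)\big\langle g\,(Tg)^{-s}\big\rangle\le\Big(\prod_ic_i\Big)\langle g/Tg\rangle^s .$$

It remains to show that $\langle g/Tg\rangle\le1+d$. For $t>0$, let $\mathcal S=\{g>t\,Tg\}$. Positive semidefiniteness and $T1=1$ give the first inequality below. Symmetry of $T$ and $x+1/x\ge2$ give the second:

$$\frac{|\mathcal S|^2}{2^d}\le\sum_{y,y'\in\mathcal S}T(y,y')\le\sum_{y,y'\in\mathcal S}T(y,y')\frac{g(y')}{g(y)}\le\frac{|\mathcal S|}t .$$

So $\mathcal S$ has uniform measure at most $1/t$, and it is empty for $t>2^d$. Integration over $t$ gives $\langle g/Tg\rangle\le1+d\log2$. □

**Theorem 3** *Let $W$ be a binary-input output-symmetric channel with $C>0$. For every $R>0$,*

$$\lim_{d\to\infty}\frac{\log n_1}d=\frac R2+\max_{0\le s\le1/2}\big(sR-\Lambda(s)\big),$$

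$$\lim_{d\to\infty}\frac{\log n_2}d=\frac R2+\frac12\max_{0\le s\le1}\big(sR-\Lambda(s)\big).$$

*Proof:* Proposition 3 gives $q(\tau)\le(1+d)\tau^{-s}e^{d\Lambda(s)}$. Hence

$$\Gamma_1\le(1+d)^2M^{1-2s}e^{2d\Lambda(s)}\quad(0\le s\le\tfrac12),\qquad\sup_{\tau\le M}\tau q(\tau)\le(1+d)M^{1-s}e^{d\Lambda(s)}\quad(0\le s\le1).$$

With (15), these prove both lower bounds.

If $R\le C$, both maxima are zero, and the argument of Theorem 2(a) gives the upper bounds. So let $R>C$. Let $s>0$ attain the maximum in question, and put $r=\Lambda'(s)$. Then $r\le R$, with equality unless $s$ is the right endpoint of its interval.

Take $\tau=e^{d(r-\eta)}$ for a small $\eta>0$. With uniform inputs, Cramér's theorem gives

$$q(\tau)\ge e^{-d(sr-\Lambda(s))-o(d)}.$$

In the one-way case $(1-2s)r=(1-2s)R$, so

$$\Gamma_1\ge\exp\big\{d\big((1-2s)R+2\Lambda(s)-\eta\big)-o(d)\big\}.$$

In the two-way case we also need a flag. Using $\log x\le x-1$,

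$$r\le\Lambda'(1)\le\mathbb E\Big[\frac{(1+\Theta)^2\Theta-(1-\Theta)^2\Theta}2\Big]=2\,\mathbb E\Theta^2\le\mathbb E\Big[\Theta\log\frac{1+\Theta}{1-\Theta}\Big].$$

The last expression is $D(W_{+1}\|W_{-1})$, which may be infinite. In the definition of $a$, take $x$ to be the all-plus word and $P$ the point mass at the all-minus word. The law of large numbers gives $a(\tau)\to1$, and in particular $a(2)\ge1/2$ for large $d$. Taking $\sigma=\tau$ and using $(1-s)r=(1-s)R$, we obtain

$$\Gamma_2\ge\exp\big\{d\big((1-s)R+\Lambda(s)-\eta\big)-o(d)\big\}.$$

Both exponents are positive for small $\eta$, so Theorem 1(b) applies with $n\le M/4$. Letting $\eta\to0$ proves the upper bounds. □

## 5. EXAMPLES AND NUMERICAL RESULTS

**Noiseless packets.** If a packet carries $b\ge1$ bits without error, then $q(\tau)\le2^b/\tau$ and $q(2^b)=1$. Hence $\Gamma_1=\Gamma_2=\min\{2^b,M\}$. Up to logarithmic factors, this recovers the order of the exponent in [1] when $2^b\ge M$. For shorter packets it agrees with the rate $M/2^{b/2}$ of [4] and [5].

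**Binary symmetric channel.** For $R\ge\Lambda'(1)$, Theorem 3 reads

$$n_1=Me^{-dD_{3/2}/2+o(d)},\qquad n_2=Me^{-dD_2/2+o(d)} .$$

Take crossover probability $0.11$, so that the capacity is about half a bit. Let a packet be as long as an identity, so $M=2^d$. The exponents, rounded to three digits, are as follows.

| Design | Packets |
|---|---|
| Hash to capacity and decode reliably | $M^{0.750}$ |
| Optimal without feedback | $M^{0.691}$ |
| Optimal with feedback | $M^{0.657}$ |

**The role of the flag.** Let a packet contain an $M$-ary symbol and one extra bit. The symbol is delivered with probability $p=M^{-1/4}$ and is otherwise erased. Keep $\varepsilon$ and $\delta$ fixed.

If the bit is noiseless, then $a\equiv1$ and $p\le q(\tau)\le p+2/\tau$ for $\tau\le M$. Thus $\Gamma_1\asymp Mp^2$ and $\Gamma_2\asymp Mp$. Up to logarithmic factors, feedback lowers the number of packets from $M^{3/4}$ to $M^{5/8}$. This is the type of gain found in [5].

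Now let the bit be flipped with probability $1/4$. Then $q(\tau)\le a(\tau)\le p$ for $\tau>3$. Considering separately the cases $\tau\le3$, $\sigma\le3<\tau$, and $\tau,\sigma>3$ gives $\Gamma_2\asymp Mp^2$. So $M^{3/4+o(1)}$ packets are needed even with feedback.

The proof of Proposition 1 uses only a test of the uniform law, so this is also a lower bound for uniformity testing at a fixed distance. The bound of [5] is $M$ divided by the geometric mean of the operator and nuclear norms. These norms are of order $1$ and $Mp$ here, so that bound gives only $M^{5/8}$.

## 6. CONCLUSIONS

In the model of Section 3, and up to logarithmic factors, the cost of counting sensors without feedback is determined by the tail function $q$ of the channel. With feedback, on a channel that conveys one bit, it is determined by $q$ and $a$, and one broadcast suffices.

On discrete memoryless channels the square-root exponent persists exactly up to capacity. Beyond capacity, if the dispersion is nonzero, both coding above capacity and feedback save powers of $M$.

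Two questions remain open here. We have not removed the logarithmic factors in Theorem 1, and we have no single-letter formula for the exponents of a general memoryless channel.
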